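# Smoothing inside the free disposal hull: a rate optimal conditional quantile frontier estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martins-Filho and Yao (2008) proposed a kernel estimator of the α-frontier whose variance, for fixed α, is below that of the empirical estimator by a higher order term. We modify it by leaving the efficient units unsmoothed and reflecting the kernel at the free disposal hull. We work at a given interior point of a box of inputs, and assume that the density and the slopes of the frontier are bounded away from zero and infinity. Under differentiability and bandwidth conditions, the estimator is asymptotically normal for every sequence of orders bounded away from zero with $n(1-\alpha_n)\to\infty$. For fixed α we recover the bias and variance expressions of Martins-Filho and Yao. For a range of orders tending to one, the variance is of smaller order than that of the empirical estimator. When the density is Hölder smooth in the output, we find the minimax rate for all orders in $[\alpha_0,1]$, $\alpha_0>0$. Our estimator attains it, with polynomial weights replacing the kernel for Hölder exponents above one. With one input, a density Lipschitz in the output and $1-\alpha=n^{-5/7}$, the rate is $n^{-4/7}$, while no estimator that uses the inputs only to select comparison units has a worst case rate better than $n^{-1/2}$.

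*JEL classification:* C14; D24

*Keywords:* Conditional quantile estimation; Free disposal hull; Minimax rate; Nonparametric frontier

## 1. Introduction

Efficiency analysis compares a production unit with the best units that use no more inputs. Let $X\in\Re_+^d$ denote inputs and $Y\in\Re_+$ output, and suppose that $Y\le g(X)$ for a nondecreasing frontier $g$. Given a sample $\{(X_i,Y_i)\}_{i=1}^n$, the free disposal hull (FDH) estimator of $g$ is $\hat g(x)=\max\{Y_i:X_i\le x\}$. It converges at the rate $n^{-1/(d+1)}$ (Korostelev et al., 1995; Park et al., 2000), and its value rests on one observation. Aragon et al. (2005) therefore replaced $g$ by the α-frontier

$$q_\alpha(x)=\inf\{y\ge 0:F(y/x)\ge\alpha\},\qquad F(y/x)=P(Y\le y\mid X\le x),$$

which they estimated by an empirical quantile.

Martins-Filho and Yao (2008), henceforth MY, smoothed the outputs with a kernel in the manner of Azzalini (1981). Their main result (Theorem 2) is $\sqrt n$ asymptotic normality for fixed $\alpha<1$, with a variance reduction proportional to the bandwidth. The relative gain vanishes in the limit, as it does in smoothed quantile regression (Fernandes et al., 2021). Their theorem does not cover orders approaching one, although these are the orders for which $q_\alpha$ describes best practice.

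More is known for the empirical estimator. Daouia et al. (2008) prove functional convergence. Daouia et al. (2010, Theorem 2.5) prove asymptotic normality when $\alpha_n\to1$ and $n(1-\alpha_n)\to\infty$. If the density is positive at the frontier, their standard deviation has order $(nu^{d-1})^{-1/2}$, where $u=(1-\alpha_n)^{1/(d+1)}$. We know of no faster estimator in this setting, and of no lower bound for these orders.

We show that the benefit of smoothing can be of first order, and we determine its largest possible order of magnitude. Under the assumptions of Section 2.2, which include a positive density and a frontier with positive bounded slopes, we obtain three results.

1. A kernel estimator reflected at $\hat g$ satisfies a limit theorem that extends the statement of MY to all orders bounded away from zero with $n(1-\alpha_n)\to\infty$. With a suitable bandwidth, its variance relative to the empirical estimator tends to zero whenever $n^{-1}\ll1-\alpha_n\ll n^{-(d+1)/(d+3)}$.
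2. The estimator attains the minimax rate, with no logarithmic loss, for every order in $[\alpha_0,1]$ when the density is Lipschitz in the output. A variant does so under higher smoothness.
3. In the range just given, no estimator based only on the pairs $(I(X_i\le x),Y_i)$ attains this rate. This covers the estimators of Aragon et al. and Daouia et al. (2010), and that of MY with any kernel and any nonstochastic bandwidth.

The construction combines two known ideas. Reflection is a classical boundary correction (Schuster, 1985); see Tenreiro (2013) for boundary corrections of distribution functions and Moriyama (2017) for estimated endpoints. The use of the points on a hull to account for the mass beyond it is due to Reiß and Selk (2017), Baldin and Reiß (2016) and Last and Molchanov (2022), following a sample splitting method of Gayraud (1997). From Reiß and Selk we also take the martingale approach and the prior with independent bumps used in one lower bound. These hull estimators target fixed integrals when the intensity inside the support is known or constant. Here the density is an unknown function and the relevant region shrinks with $n$. Both features affect the rate.

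Section 2 defines the estimator and lists the assumptions. Section 3 states the theorems and discusses the bandwidth, and Section 4 concludes. All proofs are in Appendix A.

## 2. Stochastic model and estimation

### 2.1. α frontier estimator

We scale the inputs to $[0,1]^d$ and fix $x\in(0,1)^d$ and $\alpha_0\in(0,1)$. Put $C_x=\times_{j=1}^d[0,x_j]$, $F_X(x)=P(X\le x)$ and $N=\sum_iI(X_i\le x)$. The joint density is $f(z,t)$, its derivative in $t$ is $f^{(1)}$, and the density of $F(\cdot/x)$ is $f(\cdot/x)$. An empty maximum or average is zero.

Let $h=h_n>0$ be a nonstochastic bandwidth, and let $U,U'$ be independent variables whose density is a kernel $K$. For $w,r\ge0$ define

$$\phi_w(r)=P(|r+hU|<w).\tag{1}$$

With $\hat w_y(z)=(\hat g(z)-y)_+$, set

$$\psi_y(z,t)=\begin{cases}I(t>y)&\text{if }t\ge\hat g(z),\\ \phi_{\hat w_y(z)}(\hat g(z)-t)&\text{if }t<\hat g(z).\end{cases}$$

We estimate $S(y)=1-F(y/x)$ and $q_\alpha(x)$ by

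$$\hat S(y)=\frac1N\sum_{i:X_i\le x}\psi_y(X_i,Y_i),\qquad \hat q_\alpha(x)=\int_0^\infty I(\hat S(y)>1-\alpha)\,dy.\tag{2}$$

Thus an FDH efficient unit keeps its observed output. Any other output is spread by the kernel, and the part that would exceed $\hat g(X_i)$ is folded back. It follows that $1-\hat S$ is a distribution function and that $\hat q_\alpha(x)=\inf\{y\ge0:1-\hat S(y)\ge\alpha\}$. No mass moves by more than $h$, so $\hat q_\alpha(x)$ is within $h$ of the empirical quantile in every sample, including samples with outliers.

For smoother densities we also use *polynomial weights* of order $s$. If $w\le h$, then $\phi_w$ is the $L^2[0,h]$ projection of $I(r<w)$ on the polynomials of degree less than $s$, extended by zero. If $w>h$, then $\phi_w(r)=I(r<w)$. In this case $\hat S$ need not be monotone, and the integral in (2) is the rearranged inverse of Chernozhukov et al. (2010). Unless we say otherwise, the weights are those in (1).

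### 2.2. Assumptions

**Assumption A1.** The $(X_i,Y_i)$ are independent with density $f$. This density vanishes outside $\Psi=\{(z,t):z\in[0,1]^d,\ 0\le t\le g(z)\}$, where $g\ge0$, and $M^{-1}\le f\le M$ on $\Psi$.

**Assumption A2.** $K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$.

**Assumption A3.** For every $z$, the function $f(z,\cdot)$ has $k=\lceil s\rceil-1$ derivatives on $[0,g(z)]$, where $s>0$. The $k$th derivative is Hölder continuous with exponent $s-k$ and constant $M$.

The case $s=1$ is the Lipschitz condition A3(c) of MY. No smoothness in the inputs is required.

**Assumption A4.** $M^{-1}|z'-z|_1\le g(z')-g(z)\le M|z'-z|_1$ whenever $z\le z'$.

This says that marginal products are bounded above and below. It is stronger than the condition of MY on the level sets of $g$, and it fixes the shape of $\Psi$ near $(x,g(x))$. We write $\mathcal P(s,M)$ for the class of laws satisfying A1, A3 and A4. The last assumption is used only for limit distributions.

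**Assumption A5.** $f$ and $f^{(1)}$ are continuous on $\Psi$, and $g$ is continuously differentiable near $x$.

## 3. Asymptotic characterization of the estimator

### 3.1. Asymptotic properties

The results involve the quantities

$$\eta=n^{-1/(d+1)},\qquad u=\max\{1-\alpha,n^{-1}\}^{1/(d+1)},\qquad \tau^2(\nu)=\frac{\eta+\nu\min(1,\nu/h)}{n\nu^d}.$$

Here $\eta$ is the order of the FDH error. When $1-\alpha\ge1/n$, $u$ is the order of $g(x)-q_\alpha(x)$. The asymptotic mean of the FDH error (Park et al., 2000) is

$$e_n=\Gamma\Big(\frac{d+2}{d+1}\Big)\frac{\eta}{\mu_x},\qquad \mu_x^{d+1}=\frac{f(x,g(x))}{(d+1)!\prod_j\partial_jg(x)}.$$

Write $q=q_\alpha(x)$, $A_y=\{z\in C_x:g(z)>y\}$, $V=|U-U'|/2$ and $\beta(w)=\int_0^wE(h|U|-a)_+\,da$. Define

$$B_n=-\frac{1}{F_X(x)f(q/x)}\int_{A_q}\beta(g(z)-q)f^{(1)}(z,q)\,dz,$$

$$v_n^2=\frac{F_X(x)\alpha(1-\alpha)-\int_{A_q}E\min\{(g(z)-q-e_n)_+,hV\}f(z,q)\,dz}{(F_X(x)f(q/x))^2}.$$

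Deleting the integral from $v_n^2$ gives the asymptotic variance of the empirical estimator, which we denote by $v_{0,n}^2$.

**Theorem 1.** *Assume A1, A2, A4 and A5. Let $\alpha=\alpha_n\ge\alpha_0$ satisfy $n(1-\alpha_n)\to\infty$, and let $h\to0$ with*

$$h\min(u,h)=O(\tau(u)).\tag{3}$$

*(a) We have $v_n/\sqrt n\asymp\tau(u)$ and*

$$v_n^{-1}\sqrt n\,\big(\hat q_{\alpha_n}(x)-q_{\alpha_n}(x)-B_n\big)\xrightarrow{d}N(0,1).$$

*(b) If $h/u\to\infty$, then with $k_n=nF_X(x)(1-\alpha_n)$,*

$$\frac{v_n^2}{v_{0,n}^2}\sim(d+1)\Gamma\Big(\frac{d+2}{d+1}\Big)k_n^{-1/(d+1)}+\frac{4\int K^2}{d+2}\,\frac{g(x)-q}{h}\longrightarrow0.$$

*(c) Let $\hat\sigma^2(y)=N^{-1}\sum_{i:X_i\le x}\psi_y^2(X_i,Y_i)-\hat S^2(y)$. If (3) holds with $o$ in place of $O$, then*

$$\sqrt N\,\{\hat S(q)-(1-\alpha_n)\}/\hat\sigma(q)\xrightarrow{d}N(0,1).$$

We make four comments. First, let α be fixed. Then (3) reads $nh^4=O(1)$. Put $\sigma_K^2=EU^2$ and $\sigma_\kappa=E\{UI(U'<U)\}=EV/2$. By dominated convergence, the integrals in $B_n$ and $v_n^2$ equal

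$$\tfrac12h^2\sigma_K^2\int_{A_q}f^{(1)}(z,q)\,dz+o(h^2)\qquad\text{and}\qquad2h\sigma_\kappa\int_{A_q}f(z,q)\,dz+o(h).$$

These are the expressions in Theorem 2 of MY. We need neither their condition $nh^2\to\infty$ nor their lower bound on the smallest observed output.

Second, reflection matters even for fixed α. Without it, kernel mass crosses the frontier and creates a further bias of order $h^2$, which Lemma 1(a) of MY omits. For example, let $d=1$ and let $f=2/3$ below $g(z)=1+z$. For $1<y<1+x$ we have $P(X\le x,Y\le y)=\frac23\{xy-(y-1)^2/2\}$. For small $h$, ordinary kernel smoothing of this function has bias $-h^2\sigma_K^2/3$, although $f^{(1)}=0$. For the reflected estimator $B_n=0$.

Third, part (b) shows that near the frontier smoothing removes almost all of the variance. The first remaining term comes from the efficient units and the second from the smoothed ones. The condition $n(1-\alpha_n)\to\infty$ cannot be dropped. If $n(1-\alpha_n)<1$, then $\hat q_{\alpha_n}(x)=\hat g(x)$, whose limit is Weibull.

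Fourth, part (c) shows that $\{y:\sqrt N|\hat S(y)-1+\alpha_n|\le1.96\,\hat\sigma(y)\}$ is an asymptotic 95% confidence set for $q$. It requires no estimate of $\mu_x$ or of a density.

### 3.2. Bandwidth selection and optimality

Balancing the bias against the variance due to the smoothed units suggests

$$h_n^*=(nu^d)^{-1/(2s+1)}.$$

This bandwidth depends only on $n$, $d$, $s$ and α. For $s=1$ it satisfies (3), and for fixed α it then has the order $n^{-1/3}$ found by MY. At $h=h_n^*$, $\tau^2(u)$ equals

$$r_n^2(\alpha)=\frac{\eta}{nu^d}+\min\Big\{\frac1{nu^{d-1}},\ u^2(nu^d)^{-2s/(2s+1)}\Big\}.\tag{4}$$

In the next two theorems, $c$, $C$ and $n_0$ are positive constants that depend only on $d,x,s,M,\alpha_0$ and $K$.

**Theorem 2.** *Let $h=h_n^*$. Use the weights (1), with $K$ satisfying A2, if $s\le1$, and the polynomial weights if $s>1$. For all $n\ge n_0$ and $\alpha\in[\alpha_0,1]$,*

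$$\sup_{\mathcal P(s,M)}E(\hat q_\alpha(x)-q_\alpha(x))^2\le Cr_n^2(\alpha).$$

**Theorem 3.** *Let $M\ge3d$, $n\ge n_0$ and $\alpha\in[\alpha_0,1]$.*

*(a) Every estimator $T_n$ satisfies*

$$\sup_{\mathcal P(s,M)}E(T_n-q_\alpha(x))^2\ge c\,r_n^2(\alpha).$$

*(b) If $T_n$ depends on the data only through $\{(I(X_i\le x),Y_i)\}_{i=1}^n$, the lower bound improves to $c/(nu^{d-1})$.*

Hence $r_n(\alpha)$ is the minimax rate. The ratio of $r_n^2(\alpha)$ to $1/(nu^{d-1})$ is

$$\eta/u+\min\{1,(nu^{2s+d+1})^{1/(2s+1)}\}.$$

So the rate $(nu^{d-1})^{-1/2}$ of the empirical estimator can be improved over $\mathcal P(s,M)$ if and only if

$$n^{-1}\ll1-\alpha_n\ll n^{-(d+1)/(2s+d+1)}.$$

Table 1 illustrates this. The rate is not monotone in α: some intermediate frontiers can be estimated faster than both the central quantiles and the full frontier.

**Table 1.** Worst case root mean squared error for $d=s=1$ and $1-\alpha=n^{-a}$

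| Range of $a$ | Minimax rate, attained by (2) | Lower bound in Theorem 3(b) |
|---|---|---|
| $0<a\le1/2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1/2\le a\le5/7$ | $n^{-(1+a)/3}$ | $n^{-1/2}$ |
| $5/7\le a\le1$ | $n^{-(3-a)/4}$ | $n^{-1/2}$ |
| $a\ge1$ | $n^{-1/2}$ | $n^{-1/2}$ |

## 4. Summary

Reflecting the kernel at the free disposal hull gives an α-frontier estimator that is asymptotically normal for central and intermediate orders. With a suitable bandwidth and weights it is rate optimal over $\mathcal P(s,M)$ for all orders in $[\alpha_0,1]$. For an explicit range of orders it converges faster, in the worst case, than any procedure that uses the inputs only to select comparison units.

Our results are pointwise in $x$ and assume a density that is positive at the frontier. The optimality concerns rates and not constants, and the bandwidth requires knowledge of $s$. Adaptation to $s$, concave technologies and finite sample performance remain to be studied.

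## Appendix A. Proofs

The constants $c,C$ may change from line to line. They depend only on $d,x,s,M,\alpha_0,K$, and also on the law when A5 is assumed. A1 and A4 imply $c\le g(x)\le C$ and $F_X(x)\ge c$.

Except in the proof of Theorem 3, we condition on the indicators $I(X_i\le x)$. The selected observations, relabelled $1,\dots,N$, are independent with density $p=f/F_X(x)$ on $z\in C_x$. We call this law $P_x$. We assume $N\ge nF_X(x)/2$, which fails with probability at most $e^{-cn}$. In limit statements we use $N/n\to F_X(x)$, which holds almost surely, and the conditioning is removed by dominated convergence.

Let $G=F(\cdot/x)$, let $G_N$ be its empirical version, and put $D_N=\sup|G_N-G|$. By Massart (1990), $P(D_N>\varepsilon)\le2e^{-2N\varepsilon^2}$. We write $|A|$ for Lebesgue measure and, for $0\le y\le g(x)$,

$$\nu_y=g(x)-y,\qquad w_y(z)=(g(z)-y)_+,\qquad\Delta_y=w_y-\hat w_y\ge0.$$

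**Lemma 1.** *Assume A1 and A4.*

*(a) We have $|A_y|\asymp f(y/x)\asymp\nu_y^d$ and $S(y)\asymp\nu_y^{d+1}$. Moreover,*

$$|A_y\setminus A_{y+\varepsilon}|\le C\varepsilon\nu_y^{d-1},\qquad|S(y)-S(y')|\ge c|y-y'|\max(\nu_y,\nu_{y'})^d.$$

*(b) There is a constant $\nu_*>0$ such that $P(\Delta_y(z)>\varepsilon)\le\exp(-cn\varepsilon^{d+1})$ whenever $\nu_y\le\nu_*$ and $z\in A_y$.*

*(c) $\sup_y\int_{C_x}\Delta_y\,dz=o_p(1)$.*

**Proof.** (a) The set $A_y$ contains $\{z\in C_x:|x-z|_1<\nu_y/M\}$ and is contained in $\{z\in C_x:|x-z|_1<M\nu_y\}$. This gives its volume. Since $f(y/x)=\int_{A_y}p(z,y)\,dz$, the claims about $f(y/x)$ and $S$ follow. A line parallel to the first axis meets $A_y\setminus A_{y+\varepsilon}$ in length at most $M\varepsilon$, and the other coordinates range over a set of volume at most $C\nu_y^{d-1}$.

(b) Let $T(z,\varepsilon)=\{(z',t)\in\Psi:z'\le z,\ t\ge g(z)-\varepsilon\}$. The event $\Delta_y(z)>\varepsilon$ occurs exactly when $\varepsilon<w_y(z)$ and $T(z,\varepsilon)$ contains no observation. Hence

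$$P(\Delta_y(z)>\varepsilon)=I(\varepsilon<w_y(z))\{1-P_x(T(z,\varepsilon))\}^N.\tag{A.1}$$

For small $\nu_*$, every $z\in A_y$ has $z_j\ge x_j/2$ for all $j$. If also $\varepsilon<w_y(z)$, then $T(z,\varepsilon)$ contains all $(z',t)$ with $z'\le z$, $|z-z'|_1\le\varepsilon/(2M)$ and $\varepsilon/2\le g(z)-t\le\varepsilon$. Its probability is therefore at least $c\varepsilon^{d+1}$.

(c) For interior $z$, every $T(z,\varepsilon)$ has positive probability, so $\hat g(z)\to g(z)$ in probability. Now use $\Delta_y\le g-\hat g$ and dominated convergence. □

**Lemma 2.** *(a) The weights (1) under A2, for $s\le1$, and the polynomial weights, for any $s$, satisfy:*

- *(W1) $\phi_w(r)=I(r<w)$ if $|r-w|>h$;*
- *(W2) $|\phi_w|\le C\min(1,w/h)$;*
- *(W3) $\int_0^\infty r^k\{\phi_w(r)-I(r<w)\}\,dr=0$ for integers $0\le k<s$.*

*(b) For the weights (1),*

$$\int_0^\infty r\{\phi_w(r)-I(r<w)\}\,dr=\beta(w),\qquad\int_0^\infty\phi_w^2(r)\,dr=J(w):=E(w-hV)_+.$$

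*The function β is concave and nondecreasing, with $0\le\beta(w)\le h\min(w,h)$. Also $J'(w)\asymp\min(1,w/h)$, and $J(w)\sim2h^{-1}w^2\int K^2$ as $w/h\to0$.*

**Proof.** For the polynomial weights, (W1) and (W3) hold by construction, and (W2) holds because the projection kernel is bounded by $C/h$. For (1), properties (W1) and (W2) follow from $|U|\le1$ and the boundedness of $K$.

Extended to $r\in\Re$, the function (1) is even and is the convolution of $I(|r|<w)$ with the law of $hU$. Its integral over $r\ge0$ is thus $w$, which is (W3). By the symmetry of $U$,

$$\int_0^\infty r\phi_w(r)\,dr=\int_0^wE|a+hU|\,da=\int_0^wE\max(a,h|U|)\,da.$$

Subtracting $\int_0^wa\,da$ gives $\beta(w)$, whose stated properties are clear from its definition.

Two intervals of length $2w$ whose centers are $2hV$ apart overlap in length $(2w-2hV)_+$. This gives $J$. Finally $J'(w)=P(hV<w)$, and $V$ has the bounded continuous density $4(K*K)(2v)$ on $v\ge0$, which equals $4\int K^2$ at zero. □

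Properties (W1) and (W2) imply

$$\int|\phi_w|\le Cw,\qquad\int\phi_w^2\le Cw\min(1,w/h),\qquad\int|\phi_w-I(\cdot<w)|\le C\min(w,h).\tag{A.2}$$

They also imply that $\psi_y(z,t)-I(t>y)$ is bounded and vanishes for $|t-y|>h$. On the support of $p$, $\psi_y$ vanishes unless $z\in A_y$.

We next describe the martingale. Suppose that $G(y)\ge\alpha_0/2$ and that $h\le1$ is small enough for $G(y-h)\ge\alpha_0/4$. In particular $y>h$. Reveal the observations in decreasing order of output, letting the level $t$ run from $g(x)$ down to $y-h$. An observation not yet revealed appears at $(z,t)$ with hazard $p(z,t)/G(t)$. The point process of observations therefore has compensator $N\{G_N(t)/G(t)\}p(z,t)\,dz\,dt$.

Let $\zeta(z,t)$ be bounded, predictable and zero for $t<y-h$. Then

$$\mathcal M(\zeta)=\sum_{i\le N}\zeta(X_i,Y_i)-N\int\zeta\,\frac{G_N}{G}\,p$$

is the terminal value of a martingale with jumps $\zeta(X_i,Y_i)$ and predictable variation $\langle\mathcal M(\zeta)\rangle=N\int\zeta^2(G_N/G)p$ (Andersen et al., 1993, Chapter II). Consequently

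$$\frac1N\sum_{i\le N}\zeta(X_i,Y_i)=\int\zeta p+\frac{\mathcal M(\zeta)}N+R(\zeta),\qquad|R(\zeta)|\le CD_N\int|\zeta|p.\tag{A.3}$$

The key fact is that $\psi_y$ is predictable. Indeed, $t<\hat g(z)$ holds exactly when some observation has $X_i\le z$ and $Y_i>t$. In that case $\hat g(z)$ is the largest such $Y_i$. So $\psi_y(z,t)$ depends only on observations with output strictly above $t$.

**Lemma 3.** *Assume A1, A3, A4 and (W1)–(W3). Let $y$ and $h$ be as above, and let $\max(\nu_y,\eta)\le\nu\le1+g(x)$. Put $b(y)=\int\psi_yp-S(y)$. Then*

$$|b(y)|\le C\nu^dh^s\min(\nu,h),\qquad\|\hat S(y)-S(y)-b(y)\|_8\le C\nu^d\tau(\nu).$$

*Moreover, $\|R(\psi_y)\|_8\le C\nu^{3d/2}\tau(\nu)$ and $\|\langle\mathcal M(\psi_y)\rangle\|_4\le Cn^2\nu^{2d}\tau^2(\nu)$.*

**Proof.** The substitution $r=\hat g(z)-t$ gives

$$b(y)=\int_{A_y}\int_0^\infty\{\phi_{\hat w_y(z)}(r)-I(r<\hat w_y(z))\}\,p(z,\hat g(z)-r)\,dr\,dz.\tag{A.4}$$

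The expression in braces vanishes unless $|t-y|\le h$. Since $y>h$ and $\hat g\le g$, only points of $\Psi$ are involved. Expand $p(z,\cdot)$ around $y$. The Taylor polynomial contributes nothing by (W3), and the remainder is at most $Ch^s$. The bound on $b(y)$ now follows from (A.2) and Lemma 1(a).

For $z\in A_y$ we have

$$\int_0^{g(z)}\psi_y^2(z,t)\,dt=\Delta_y(z)+\int_0^\infty\phi_{\hat w_y(z)}^2(r)\,dr.\tag{A.5}$$

If $\nu_y\le\nu_*$, then $\|\Delta_y(z)\|_4\le C\eta$ by Lemma 1(b). Otherwise $\Delta_y\le\nu\le C\nu\min(1,\nu/h)$. Since $G_N/G\le4/\alpha_0$ on $t\ge y-h$, Minkowski's inequality and (A.2) give

$$\|\langle\mathcal M(\psi_y)\rangle\|_4\le Cn\nu^d\{\eta+\nu\min(1,\nu/h)\}=Cn^2\nu^{2d}\tau^2(\nu).$$

A martingale that starts at zero and has jumps bounded by $C$ satisfies $\|\mathcal M\|_8\le C(\|\langle\mathcal M\rangle\|_4^{1/2}+1)$ (Burkholder, 1973; Lenglart et al., 1980). As $n\nu^d\eta\ge1$, we obtain $\|\mathcal M(\psi_y)/N\|_8\le C\nu^d\tau(\nu)$.

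Finally, (A.2) gives $\int|\psi_y|p\le C\nu^{d+1}$, so $\|R(\psi_y)\|_8\le C\nu^{d+1}n^{-1/2}$. This is at most $C\nu^{3d/2}\tau(\nu)$, because $\tau^2(\nu)\ge c\nu^{2-d}/n$. Apply (A.3). □

**Lemma 4.** *Assume A1, A4 and A5. If $y=y_n$ satisfies $\nu_y\to0$ and $\nu_y/\eta\to\infty$, then $\int_{A_y}\Delta_y\,dz=e_n|A_y|(1+o_p(1))$.*

**Proof.** Fix $\lambda>0$, and let $\Pi(\lambda)$ be the fraction of $A_y$ on which $\Delta_y>\lambda\eta$. Uniformly in $z\in A_y$, A5 shows that the volume of $T(z,\lambda\eta)$ is asymptotic to that of the simplex

$$\Big\{(v,r)\in\Re_+^{d+1}:\sum_j\partial_jg(x)v_j+r\le\lambda\eta\Big\}.$$

Hence $NP_x(T(z,\lambda\eta))\to(\mu_x\lambda)^{d+1}$ uniformly. By Lemma 1(a), the indicator in (A.1) equals one outside a fraction $O(\eta/\nu_y)$ of $A_y$. Therefore $E\Pi(\lambda)\to\exp\{-(\mu_x\lambda)^{d+1}\}$.

If $|z-z'|_1>2M\lambda\eta$, the sets $T(z,\lambda\eta)$ and $T(z',\lambda\eta)$ are disjoint. The events that they contain no observation then have nonpositive covariance, because $(1-a-a')^N\le(1-a)^N(1-a')^N$. It follows that $\operatorname{Var}\Pi(\lambda)\le C(\lambda\eta/\nu_y)^d\to0$.

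Thus $E|\Pi(\lambda)-\exp\{-(\mu_x\lambda)^{d+1}\}|\to0$. Lemma 1(b) allows us to integrate over λ by dominated convergence, which gives

$$\frac1{\eta|A_y|}\int_{A_y}\Delta_y\,dz=\int_0^\infty\Pi(\lambda)\,d\lambda\xrightarrow{p}\Gamma\Big(\frac{d+2}{d+1}\Big)\mu_x^{-1}.\qquad\square$$

**Proof of Theorem 1.** A5 implies A3 with $s=1$, after enlarging $M$. By passing to subsequences we may assume that $\alpha_n\to\bar\alpha\in[\alpha_0,1]$. Put $\sigma_n^2=F_X(x)f^2(q/x)v_n^2$. We shall show that $\sigma_n/\sqrt n\asymp u^d\tau(u)$ and that, for every nonstochastic sequence $y=q+o(u)$,

$$\sigma_n^{-1}\sqrt N\,\{\hat S(y)-S(y)-f(q/x)B_n\}\xrightarrow{d}N(0,1).\tag{A.6}$$

Write $w=w_q$ and $\hat w=\hat w_y$. Both are $O(u)$ and vanish outside $A_{\min(y,q)}$. We have $|\hat w-w|\le\Delta_y+|y-q|$ and $\eta=o(u)$. Using Lemma 1(b) if $\bar\alpha=1$, and Lemma 1(c) otherwise, we get

$$\int_{C_x}|\hat w-w|\,dz=o_p(u^{d+1}).\tag{A.7}$$

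Lemma 1(a) and A5 also give $|A_y|/|A_q|\to1$ and $f(y/x)/f(q/x)\to1$.

*Step 1: the bias.* Put $\gamma_n=h\min(u,h)$ and $p^{(1)}=f^{(1)}/F_X(x)$. A first order expansion in (A.4), with Lemma 2, (A.2) and the uniform continuity of $p^{(1)}$, gives

$$b(y)=-\int_{A_y}\beta(\hat w)p^{(1)}(z,y)\,dz+o(u^d\gamma_n).$$

We compare this with $f(q/x)B_n=-\int_{A_q}\beta(w)p^{(1)}(z,q)\,dz$. Fix $\varepsilon>0$. By Lemma 1(a), the points outside $A_{q+\varepsilon u}$ contribute at most $C(\varepsilon+o(1))u^d\gamma_n$ to either integral. On $A_{q+\varepsilon u}$, the difference $p^{(1)}(z,y)-p^{(1)}(z,q)$ tends to zero uniformly. On the same set, concavity and $\beta(0)=0$ give

$$|\beta(\hat w)-\beta(w)|\le\frac{\beta(\max(w,\hat w))}{\max(w,\hat w)}|\hat w-w|\le\frac{C\gamma_n}{\varepsilon u}|\hat w-w|.$$

Apply (A.7), let $\varepsilon\to0$, and use (3). The result is

$$b(y)=f(q/x)B_n+o_p(u^d\tau(u)),\qquad B_n=O(\tau(u)).\tag{A.8}$$

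*Step 2: the case $\bar\alpha<1$.* Here $\sigma_n^2\to\bar\alpha(1-\bar\alpha)$ and $\tau(u)\asymp n^{-1/2}$. Apply (A.3) to $\zeta=\psi_y-I(t>y)$, which is bounded and supported on $|t-y|\le h$. This gives

$$\hat S(y)=1-G_N(y)+b(y)+O_p(\sqrt{h/n}).$$

Now (A.6) follows from (A.8) and the binomial central limit theorem.

*Step 3: the case $\bar\alpha=1$.* Put $p_0=p(x,g(x))$ and

$$\Lambda_n=p_0\Big\{e_n|A_q|+\int_{A_q}J(w)\,dz\Big\}.$$

By Lemmas 1(a) and 2(b), $\int_{A_q}J(w)\,dz\asymp u^{d+1}\min(1,u/h)$. Hence $\Lambda_n\asymp nu^{2d}\tau^2(u)$. Since $u$ and $h$ tend to zero, we also have $u^{d+2}=o(\Lambda_n)$.

The Lipschitz property of $p$ gives $\alpha_n(1-\alpha_n)=\int_{A_q}w\,p(z,q)\,dz+O(u^{d+2})$. The definition of $v_n$ then yields

$$\sigma_n^2=\int_{A_q}\{\min(w,e_n)+J((w-e_n)_+)\}p(z,q)\,dz+O(u^{d+2})\sim\Lambda_n.$$

The last step uses $e_n=o(u)$, Lemma 1(a), and the bound $J'\le C\min(1,u/h)$ on $[0,Cu]$.

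The support of $\psi_yp$ shrinks to the point $(x,g(x))$. By (A.5), Lemma 4, (A.7) and the same bound on $J'$,

$$N^{-1}\langle\mathcal M(\psi_y)\rangle=(p_0+o_p(1))\int_{A_y}\{\Delta_y+J(\hat w)\}\,dz=\Lambda_n(1+o_p(1)).$$

The jumps of the martingale are at most one, and $N\Lambda_n\ge c(u/\eta)^d\to\infty$. The martingale central limit theorem (Andersen et al., 1993, Theorem II.5.1) states that the terminal value is asymptotically $N(0,1)$ if the predictable variation tends to one in probability and the jumps are bounded by constants tending to zero. So $\mathcal M(\psi_y)/\sqrt{N\Lambda_n}\xrightarrow{d}N(0,1)$. By Lemma 3, $R(\psi_y)=o_p(u^d\tau(u))$. Together with (A.3) and (A.8), this proves (A.6).

*Step 4: part (a).* Since $f(q/x)\asymp u^d$, Steps 2 and 3 show that $v_n/\sqrt n\asymp\tau(u)$. Also $\tau^2(u)\le2u^2/\{n(1-\alpha_n)\}=o(u^2)$. For fixed $\xi\in\Re$, the sequence $y=q+B_n+\xi v_n/\sqrt n$ is therefore admissible in (A.6). By the mean value theorem,

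$$1-\alpha_n-S(y)=f(q/x)(y-q)(1+o(1))=f(q/x)B_n+(\xi+o(1))\sigma_n/\sqrt N.$$

The events $\hat q_{\alpha_n}(x)\le y$ and $\hat S(y)\le1-\alpha_n$ coincide. By (A.6), their probability tends to the standard normal distribution function at ξ.

*Step 5: parts (b) and (c).* If $h/u\to\infty$, then $\bar\alpha=1$. Differentiability of $g$ gives $|A_y|\sim\nu_y^d/(d!\prod_j\partial_jg(x))$ as $\nu_y\to0$. Integration yields

$$\int_{A_q}w\,dz\sim\frac{|A_q|\nu_q}{d+1},\qquad\int_{A_q}w^2\,dz\sim\frac{2|A_q|\nu_q^2}{(d+1)(d+2)},\qquad k_n\sim n(\mu_x\nu_q)^{d+1}.$$

Substituting these and $J(w)\sim2h^{-1}w^2\int K^2$ in $v_n^2/v_{0,n}^2\sim\Lambda_n/(p_0\int_{A_q}w\,dz)$ proves (b).

For (c), take $y=q$ in (A.6). The bias is now negligible, so it suffices to show that $\hat\sigma^2(q)/\sigma_n^2\to1$ in probability. If $\bar\alpha<1$, this holds because $\psi_q(X_i,Y_i)=I(Y_i>q)$ for all but a fraction $O_p(h)$ of the observations. If $\bar\alpha=1$, write

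$$\sum_{i\le N}\psi_q^2(X_i,Y_i)=\langle\mathcal M(\psi_q)\rangle+\mathcal M(\psi_q^2).$$

Since $0\le\psi_q\le1$, Lemma 3 shows that the last term has variance $O(N\Lambda_n)$, so it is $o_p(N\Lambda_n)$. Finally $\hat S^2(q)=O_p(u^{2d+2})=o_p(\Lambda_n)$. □

**Proof of Theorem 2.** Write $r_n=r_n(\alpha)$. We have $h_n^*\le\eta^{1/(2s+1)}\to0$ uniformly in α. Direct calculation gives

$$h^s\min(u,h)\le r_n,\qquad n^{-1}\le r_n\le\sqrt2\,u.$$

As $\hat S(y)=0$ for $y\ge g(x)$, the error is at most $g(x)$. Events of probability $Ce^{-cn}$ can therefore be ignored.

Let $y_0=q_{\alpha_0/2}(x)$. For every $y\le y_0$,

$$\hat S(y)\ge1-G_N(y)-CN^{-1}\#\{i\le N:|Y_i-y|\le h\}\ge1-\alpha_0/2-C(h+D_N).$$

The right side exceeds $1-\alpha$ outside an event of probability $Ce^{-cn}$. Outside that event, (2) gives

$$|\hat q_\alpha(x)-q|\le\int_{y_0}^{g(x)}I(E_y)\,dy,\qquad E_y=\{|\hat S(y)-S(y)|\ge|S(y)-S(q)|\}.\tag{A.9}$$

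Consider $y$ in this range with $\delta=|y-q|\ge Lr_n$, where $L\ge1$ is a constant. Put $\nu=\max(\nu_y,\nu_q,\eta)$. Then

$$\nu\asymp\max(\nu_y,\nu_q)\asymp u+\delta.$$

Indeed, if $1-\alpha\ge1/n$ then $\nu_q\asymp u\ge\eta$. Otherwise $\nu_q\le Cu$ and $\delta\ge r_n\ge\eta=u$.

Lemma 1(a) now gives $|S(y)-S(q)|\ge c\delta\nu^d$, while Lemma 3 gives $|b(y)|\le C\nu^d(r_n+h^s\delta)$. For large $L$ and $n_0$, the second bound is at most half the first.

For $\lambda\ge1$ we have $\tau^2(\lambda u)\le\lambda^{2-d}\tau^2(u)\le\lambda r_n^2$. Hence $\tau^2(\nu)\le Cr_n^2(1+\delta/u)\le Cr_n\delta$. By Lemma 3 and Markov's inequality,

$$P(E_y)\le C(\tau(\nu)/\delta)^8\le C(r_n/\delta)^4.$$

By Minkowski's inequality, the $L^2$ norm of the integral in (A.9) is at most

$$2Lr_n+C\int_{Lr_n}^\infty(r_n/\delta)^2\,d\delta\le Cr_n.\qquad\square$$

**Proof of Theorem 3.** Let $P_0$ be the uniform law below $g_0(z)=1+d^{-1}\sum_jz_j$. Its density is $2/3$. Let $q$ be its α-frontier at $x$, and put $\nu=g_0(x)-q$. Note that $q\ge c$, because $\alpha\ge\alpha_0$.

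We use the following two point bound (Tsybakov, 2009, Theorem 2.2). If two laws of a single observation have $\chi^2$ divergence at most $C/n$ and their parameters differ by δ, then every estimator has mean squared error at least $c\delta^2$ under one of them.

In Steps 1–3 we assume $1-\alpha\ge1/n$, so that $\nu\asymp u$. Set

$$\ell=\tfrac14\nu\min_jx_j,\qquad Q=\times_j[x_j-2\ell,x_j-\ell]\subset C_x.$$

On $Q$ we have $q+\nu/2\le g_0(x)-2\ell\le g_0\le g_0(x)-\ell$. Fix a nonzero smooth function $0\le\chi\le1$ supported inside the unit cube, and let $\chi_Q$ be its rescaling to $Q$. Below, $\rho>0$ is a small constant.

If a law in $\mathcal P(s,M)$ has $g(x)=g_0(x)$, then its conditional density is at most $Cu^d$ above $q$. For such a law,

$$S(q)-(1-\alpha)\ge c\varepsilon u^{d+1}\quad\text{implies}\quad q_\alpha(x)-q\ge c\varepsilon u.\tag{A.10}$$

*Step 1: perturbing the density.* Let $\Omega(v)=v\exp\{-1/(1-v)\}$ on $[0,1)$ and $\Omega=0$ on $[1,\infty)$. Put

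$$\theta=\nu/g_0(x),\qquad b=\max\{h_n^*,2\theta/(1+\theta)\},\qquad\varepsilon=\rho(nu^db)^{-1/2}.$$

Then $b\le1$, $b\asymp\max(h_n^*,u)$ and $\varepsilon\le\rho b^s$. Below $g_0$, define

$$f_1(z,t)=\frac23\Big[1+\varepsilon\chi_Q(z)\,\Omega'\Big(\frac{1-t/g_0(z)}b\Big)\Big].$$

The perturbation integrates to zero in $t$, and its Hölder constant is at most $C\varepsilon b^{-s}\le C\rho$. So $f_1$ defines a law in $\mathcal P(s,M)$ with the same input distribution as $P_0$. Its $\chi^2$ divergence from $P_0$ is at most $C\varepsilon^2u^db\le C/n$.

For $z\in Q$, the number $v(z)=(1-q/g_0(z))/b$ satisfies $cu/b\le v(z)\le(1+\theta)/2\le1-c$. Hence $\Omega(v(z))\ge cu/b$. The mass moved above $q$ is

$$\tfrac23\varepsilon b\int\chi_Q(z)g_0(z)\Omega(v(z))\,dz\ge c\varepsilon u^{d+1}.$$

By (A.10), the minimax risk is at least $c\varepsilon^2u^2\asymp u^2/\{nu^d\max(h_n^*,u)\}$. This is the second term of (4).

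*Step 2: many small perturbations of the frontier.* Divide $Q$ into $m=\lceil u/\eta\rceil^d$ equal cubes $Q_k$, of side $\ell'\asymp\eta$. For $\omega\in\{0,1\}^m$, let $P_\omega$ be the uniform law below

$$g_\omega=g_0+\rho\ell'\sum_k\omega_k\chi_{Q_k},$$

and let $\mathcal V_\omega$ be the volume of its support. Each bump has volume $a\asymp\rho/n$. For small ρ, all these laws belong to $\mathcal P(s,M)$ and $a\le1/(2n)$.

Put $W(y)=\int_{C_x}(g_0-y)_+\,dz$ and $|\omega|=\sum_k\omega_k$. For $y\le q+\nu/2$, the conditional survival function under $P_\omega$ is $(W(y)+|\omega|a)/(W(0)+|\omega|a)$. It equals $1-\alpha$ when

$$W(y)=W(q)-\alpha|\omega|a.$$

For small ρ we have $ma\le C\rho u^{d+1}\le W(q)-W(q+\nu/2)$, so the root lies in $[q,q+\nu/2]$. On this interval $|W'|\le Cu^d$. The α-frontier is therefore an increasing function $H(|\omega|)$, with increments at least $\delta=ca/u^d$.

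Call a bump occupied if some observation has $X_i\in Q_k$ and $Y_i>g_0(X_i)$. The likelihood is $\mathcal V_\omega^{-n}$ times the product of the $\omega_k$ over occupied bumps. Take the prior proportional to $\mathcal V_\omega^n$. Under the posterior, the coordinates of the $m'$ unoccupied bumps are then independent Bernoulli$(1/2)$ variables.

For independent posterior draws $\omega,\omega'$, the posterior variance of $H(|\omega|)$ is

$$\tfrac12E\{H(|\omega|)-H(|\omega'|)\}^2\ge\tfrac12\delta^2E(|\omega|-|\omega'|)^2=\delta^2m'/4.$$

Since $Em'\ge m-nma\ge m/2$, the Bayes risk is at least $\delta^2m/8\asymp\eta/(nu^d)$. This is the first term of (4). With Step 1, it proves (a) for $1-\alpha\ge1/n$.

*Step 3: the restricted estimators.* Let $P_1$ be the uniform law below $g_1=g_0+\varepsilon\ell\chi_Q$, where now $\varepsilon=\rho(nu^{d+1})^{-1/2}\le\rho\le1/2$. For small ρ it belongs to $\mathcal P(s,M)$. The added volume $a'\asymp\varepsilon u^{d+1}$ lies above $q$, so it raises $S(q)$ by $\alpha a'/(W(0)+a')$. By (A.10), the α-frontier moves by at least $c\varepsilon u$.

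Let $\lambda_k(y)=|\{z\in C_x:g_k(z)>y\}|$ for $k=0,1$. Then $0\le\lambda_1-\lambda_0\le C\varepsilon\ell^d$. This difference vanishes outside $[g_0(x)-2\ell,g_0(x)-\ell/2]$, and on that interval $\lambda_0\ge c\ell^d$.

The likelihood ratio of the pair $(I(X\le x),Y)$ is $(1+Z)/(1+E_0Z)$, where $Z=I(X\le x)\{\lambda_1(Y)/\lambda_0(Y)-1\}$. Its $\chi^2$ divergence is at most $E_0Z^2\le C\varepsilon^2\ell^{d+1}\le C/n$. The two point bound gives a risk of at least $c\varepsilon^2u^2\asymp1/(nu^{d-1})$. This proves (b) for $1-\alpha\ge1/n$.

*Step 4: the case $1-\alpha<1/n$.* Both claimed bounds now have order $\eta^2$. By Lemma 1(a), there is a constant $C_1$ such that $g(x)-q_\alpha(x)\le C_1\eta$ throughout $\mathcal P(s,M)$.

Add to $g_0$ a smooth nonnegative bump with value $(C_1+1)\eta$ at $x$ and width $L\eta$. Choose the constant $L$ so large that A4 is preserved. For $n\ge n_0$, the resulting uniform law $P_1$ belongs to $\mathcal P(s,M)$, and its α-frontier $q'$ satisfies $q'\ge q+\eta$. The added volume is $O(1/n)$, so $P_1^n\ge cP_0^n$ as measures. Therefore

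$$E_0(T_n-q)^2+E_1(T_n-q')^2\ge cE_0\{(T_n-q)^2+(T_n-q')^2\}\ge c\eta^2/2.\qquad\square$$
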